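# Full characterization of the core beyond individual subadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Fang, Liu, Lu and Wu described the core of a nonlinear packing game by a dual linear program when the objective is individually subadditive, and asked what happens for other objectives. We find the weakest hypothesis under which such a description holds for every constraint matrix: the objective must lie below the value of a fractional bin-packing program. This admits continuous linear-fractional, saturating and S-shaped objectives. If it fails, no monotone price constraints chosen independently of the matrix describe the core. We then characterize the core for supermodular objectives, using a relaxation that depends on the matrix. Finally, for objectives built from any finite set of local terms and any hereditary class of conflict graphs, we determine exactly when the core has a linear description of polynomial size. In all other cases core non-emptiness is $\Delta_2^p$-complete.

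## 1 Introduction

Our main result, Theorem 1 in Section 3.2, determines the exact range of the duality description of the core for the game

$$\mathbb B^n\ni w\mapsto \nu_A(w):=\sup_{x\in X}\,[f(x): Ax\le w]. \tag{1}$$

Here $\mathbb B=\{0,1\}$, $\mathbf 0\in X\subseteq\mathbb R^m_+$, and $f:X\to\mathbb R$ is *grounded*, meaning $f(\mathbf 0)=0$. The matrix $A\in\mathbb B^{n\times m}$ is *admissible*, meaning that it has no zero column. The core is

$$\operatorname{core}(\nu_A):=\{y\in\mathbb R^n:\ \mathbf 1^Ty=\nu_A(\mathbf 1),\ w^Ty\ge\nu_A(w)\ \ \forall w\in\mathbb B^n\}.$$

Du et al. (2026, Theorem 1) assume that $X$ contains the unit vectors and that $f$ is *individually subadditive* (IS), that is, $f(x)\le\sum_j f(\mathbf e_j)x_j$ on $X$. They prove that the core is non-empty exactly when $\nu_A(\mathbf 1)$ equals the value of the linear program with coefficients $f(\mathbf e_j)$. The core is then the set of optimal dual solutions. This extends the linear theorems of Samet and Zemel (1984) and Deng et al. (1999). Their Section 3.2 leaves open the case where $f$ is not IS, and in particular the individually superadditive case, which contains the supermodular set functions.

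Other general approaches give different information. Caprara and Letchford (2010) compute cost shares for integer programming games, and Martínez-Antón and Puerto (2026) obtain sufficient conditions for non-emptiness from conic duality. Grabisch and Tiwary (2026) construct compact formulations for the cores of $k$-additive $(k-1)$-monotone games. Those games have no packing constraints, and their lower bounds concern cones of games rather than cores. Hardness of non-emptiness is known for quadratic games with mixed signs (Deng and Papadimitriou, 1994), and $\Delta_2^p$-completeness is known for compactly represented games with coalition structures (Greco et al., 2011).

We improve the theorem of Du et al. in three steps.

1. **The exact hypothesis (Theorem 1).** We replace IS by a strictly weaker condition and drop the requirement $\mathbf e_j\in X$. The new condition is also necessary, even if the dual may use any upward-closed set of prices independent of $A$.
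2. **Supermodular objectives (Theorem 2).** A relaxation depending on $A$ characterizes the core for a class that contains both the IS and the supermodular set functions. For supermodular objectives, the number of value queries used is optimal up to a polynomial factor for every $A$.
3. **A classification (Theorems 3 and 4).** For sums of local terms on hereditary classes of conflict graphs, linear descriptions of polynomial size exist in exactly three cases. The size lower bounds are unconditional.

Section 2 collects notation and quoted results. Section 3 proves the main theorem. Section 4 states the further results, whose proofs are in the appendix. Applications and open questions follow in Sections 5 and 6.

## 2 Preliminaries and notations

We identify sets with their indicator vectors, and write $p(T):=\sum_{j\in T}p_j$ and $a^+:=\max\{a,0\}$. A *plan* is a point $x\in X$ with $Ax\le\mathbf 1$. Every plan lies in $X_1:=X\cap[0,1]^m$. We assume throughout that $f$ is bounded above on $X_1$, which is automatic under IS.

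Let $w_A(x)\in\mathbb B^n$ be the indicator of $\operatorname{supp}(Ax)$. It is the smallest coalition that can carry out the plan $x$. For a binary plan, $w_A(x)=Ax$. Since $\nu_A\ge0$,

$$\Omega(A):=\{y: w^Ty\ge\nu_A(w)\ \forall w\in\mathbb B^n\}=\{y\ge0: w_A(x)^Ty\ge f(x)\text{ for all plans }x\}.$$

The definition of the core gives the following.

**Fact 1.** *The core is non-empty if and only if $\nu_A(\mathbf 1)=\min[\mathbf 1^Ty:y\in\Omega(A)]$. In that case it is the set of minimizers.*

The *conflict graph* $G_A$ has the columns of $A$ as vertices, and joins two columns when their supports meet. For $X=\mathbb B^m$, the plans are the stable sets of $G_A$. For a graph $G$, let $\mathcal M(G)$ be the family of maximal stable sets, $\alpha(G)$ the stability number, and $\operatorname{im}(G)$ the largest number of edges in an induced matching.

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Its semidefinite analogue is $\operatorname{xc}_{\rm sdp}(Q)$. Any linear program whose optimal solutions map affinely onto the core has at least $\operatorname{xc}(\operatorname{core})$ inequalities.

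The following known results are needed only for Section 4.

- **(K1)** Let $h$ be grounded and supermodular on $2^C$, with Lovász extension $\hat h(x):=\int_0^\infty h(\{j:x_j>t\})\,dt$. For $x\ge0$ we have $\hat h(x)=\min[p^Tx:p(T)\ge h(T)\ \forall T\subseteq C]$, and the minimum is attained at a vector of marginal values of $h$. Hence $\hat h$ is concave and positively homogeneous (Edmonds, 1970; Lovász, 1983).
- **(K2)** A supermodular function given by a value oracle can be maximized in polynomial time. A rational linear program can be solved with polynomially many separation calls (Grötschel et al., 1988). The family $\mathcal M(G)$ can be listed in polynomial time per member (Tsukiyama et al., 1977).
- **(K3)** For a polytope of positive dimension, $\operatorname{xc}$ and $\operatorname{xc}_{\rm sdp}$ are the nonnegative rank and the positive semidefinite rank of a slack matrix (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015).
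- **(K4)** The correlation polytope $\operatorname{conv}\{bb^T:b\in\mathbb B^L\}$ has $\operatorname{xc}\ge1.5^L$ (Kaibel and Weltge, 2015). There are bounded-degree graphs on at most $N$ vertices whose stable set polytopes have $\operatorname{xc}\ge2^{\Omega(N/\log N)}$ (Göös et al., 2018). There are $N$-vertex graphs whose stable set polytopes have $\operatorname{xc}_{\rm sdp}\ge2^{N^{\Omega(1)}}$ (Lee et al., 2015).
- **(K5)** Deciding whether a Boolean formula is satisfiable and its lexicographically largest satisfying assignment ends in $1$ is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ (Krentel, 1988).

## 3 Nonlinear games

### 3.1 The bin-packing relaxation

Define the *axis values*

$$c_j:=\sup\,[f(t\mathbf e_j):0\le t\le1,\ t\mathbf e_j\in X]\ \ge0,\qquad j\in[m].$$

Regard the positive coordinates of $x\in[0,1]^m$ as sizes of items. The sets of items that fit in a unit bin form the family

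$$\mathcal R(x):=\{R\subseteq\operatorname{supp}(x):x(R)\le1\}.$$

**Definition 1 (Bin-packing relaxation).** For $x\in[0,1]^m$, let

$$\begin{aligned}F_{\rm bp}(x)&:=\min_{\lambda\ge0}\Big[\sum_{R\in\mathcal R(x)}\lambda_R:\ \sum_{R\ni j}\lambda_R\ge c_j\ \ \forall j\in\operatorname{supp}(x)\Big]\\ &\ =\max_{u\ge0}\big[c^Tu:\ \operatorname{supp}(u)\subseteq\operatorname{supp}(x),\ u(R)\le1\ \ \forall R\in\mathcal R(x)\big].\end{aligned}\tag{2}$$

This is the cutting-stock program of Gilmore and Gomory (1961), with sizes $x_j$ and demands $c_j$. Taking $u=x$ or $u=\mathbf e_j$ shows that, for $x\neq\mathbf 0$,

$$F_{\rm bp}(x)\ge\max\Big\{c^Tx,\ \max_{j\in\operatorname{supp}(x)}c_j\Big\}.\tag{3}$$

The connection with the game is that every player acts as a bin.

**Lemma 1.** *Let $x$ be a plan. Let $y\ge0$ satisfy $(A^Ty)_j\ge c_j$ for all $j\in\operatorname{supp}(x)$. Then $w_A(x)^Ty\ge F_{\rm bp}(x)$.*

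*Proof.* For each player $i$, the set $R_i:=\{j\in\operatorname{supp}(x):A_{ij}=1\}$ belongs to $\mathcal R(x)$. It is non-empty exactly when $w_A(x)_i=1$. Put $\lambda_R:=\sum_{i:R_i=R}y_i$ for $R\ne\emptyset$, and $\lambda_\emptyset:=0$. Then $\lambda$ is feasible in (2) and has value $w_A(x)^Ty$. ∎

### 3.2 Full characterization of core

Call $P\subseteq\mathbb R^m$ *upward closed* if $p\in P$ and $p'\ge p$ imply $p'\in P$. In the next theorem $X$ and $f$ are fixed, while $A$ and its number of rows vary.

**Theorem 1.** *The following are equivalent.*

*(i) $f(x)\le F_{\rm bp}(x)$ for all $x\in X_1$.*

*(ii) For every admissible $A$, the core of $\nu_A$ is non-empty if and only if*
$$\nu_A(\mathbf 1)=\max_{x\ge0}\,[c^Tx:Ax\le\mathbf 1],$$
*and in that case*
$$\operatorname{core}(\nu_A)=\operatorname*{argmin}_{y\ge0}\,[\mathbf 1^Ty:A^Ty\ge c].$$

*(iii) There is an upward-closed set $P\subseteq\mathbb R^m$ such that, for every admissible $A$ with non-empty core,*
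$$\operatorname{core}(\nu_A)=\operatorname*{argmin}_{y\ge0}\,[\mathbf 1^Ty:A^Ty\in P].$$

*Proof.* **(i) ⇒ (ii).** The coalition $A\mathbf e_j$ can carry out every $t\mathbf e_j\in X_1$. Hence $\nu_A(A\mathbf e_j)\ge c_j$, and $\Omega(A)\subseteq\{y\ge0:A^Ty\ge c\}$. Lemma 1 and (i) give the reverse inclusion. Now apply Fact 1 and linear programming duality.

**(ii) ⇒ (iii).** Take $P=\{p:p\ge c\}$.

**(iii) ⇒ (i).** Call $z\in X_1$ a *violator* if $f(z)>F_{\rm bp}(z)$, and suppose that one exists. Let $J$ be inclusion-minimal among the supports of violators. Since $F_{\rm bp}(\mathbf 0)=0$ and $F_{\rm bp}(t\mathbf e_j)=c_j$ for $0<t\le1$, we have $|J|\ge2$.

Let $\mathcal R\subseteq2^J$ contain $\emptyset$ and all singletons of $J$. Define an admissible matrix $A_{\mathcal R}$ with one player for each $R\in\mathcal R$, whose row is the indicator of $R\cup([m]\setminus J)$. Thus

$$(A_{\mathcal R}^Ty)_j=\sum_{R\ni j}y_R\quad(j\in J),\qquad (A_{\mathcal R}^Ty)_j=\mathbf 1^Ty\quad(j\notin J).\tag{4}$$

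Let $w^\circ$ be the coalition of all players except $\emptyset$. Write $W_{\mathcal R}$ and $W^\circ_{\mathcal R}$ for the values of the coalitions $\mathbf 1$ and $w^\circ$, so that $W_{\mathcal R}\ge W^\circ_{\mathcal R}$. We claim that $y\ge0$ is in the core if and only if

$$\sum_{R\ni j}y_R\ge c_j\ \ (j\in J),\qquad \sum_{R\ne\emptyset}y_R\ge W^\circ_{\mathcal R},\qquad \mathbf 1^Ty=W_{\mathcal R}.\tag{5}$$

Necessity is clear. For sufficiency, let $x$ be a plan.

- If $\operatorname{supp}(x)\not\subseteq J$, then $x$ needs every player, and the last condition in (5) pays for $f(x)$.
- If $\operatorname{supp}(x)=J$, then $x$ needs exactly $w^\circ$, and the middle condition pays for $f(x)$.
- If $\operatorname{supp}(x)\subsetneq J$, then $x$ is not a violator, and Lemma 1 applies.

This proves the claim. We now distinguish two cases.

*Case 1: some violator $z$ with support $J$ has $z_j+z_k\le1$ for two distinct $j,k\in J$.*

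Take $\mathcal R=\mathcal R(z)$. The coalition $w^\circ$ can carry out $z$, so

$$\varepsilon:=\tfrac12\big(W^\circ_{\mathcal R}-F_{\rm bp}(z)\big)>0.$$

Let $\lambda$ attain $F_{\rm bp}(z)$ in (2). Then $\lambda_\emptyset=0$. Put

$$\begin{aligned}y'&:=\lambda+(W_{\mathcal R}-W^\circ_{\mathcal R})\mathbf e_\emptyset+\varepsilon(\mathbf e_{\{j\}}+\mathbf e_{\{k\}}),\\ y&:=\lambda+(W_{\mathcal R}-W^\circ_{\mathcal R})\mathbf e_\emptyset+\varepsilon(\mathbf e_{\{j,k\}}+\mathbf e_\emptyset).\end{aligned}$$

The vector $y'$ satisfies (5), whereas $y$ misses the middle condition by $\varepsilon$. Both are nonnegative and have the same sum. By (4), they also have the same image under $A_{\mathcal R}^T$. So the program in (iii) cannot distinguish them, a contradiction.

*Case 2: every violator $z$ with support $J$ has $z_j+z_k>1$ for all distinct $j,k\in J$.*

First take $\mathcal R'=2^J$, and put $\bar c:=\max_{j\in J}c_j\le W_{\mathcal R'}$. Consider a plan $x$ of the coalition $w^\circ$. Row $\emptyset$ forces $\operatorname{supp}(x)\subseteq J$, and row $J$ forces $x(J)\le1$. By the case assumption and the minimality of $J$, the point $x$ is not a violator. It fits in one bin, so $f(x)\le F_{\rm bp}(x)\le\bar c$. Hence $W^\circ_{\mathcal R'}\le\bar c$.

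Let $y'_R$ be the length of the set of $t\in[0,W_{\mathcal R'}]$ with $\{j\in J:c_j>t\}=R$. Then

$$\sum_{R\ni j}y'_R=c_j,\qquad\sum_{R\ne\emptyset}y'_R=\bar c,\qquad\mathbf 1^Ty'=W_{\mathcal R'}.$$

So $y'$ is in the core. By (iii) and (4), $P$ contains the vector that equals $c$ on $J$ and $W_{\mathcal R'}$ outside $J$.

Next let $\mathcal R$ consist of $\emptyset$ and the singletons of $J$. The matrix $A_{\mathcal R}$ arises from $A_{\mathcal R'}$ by deleting rows, so $W_{\mathcal R}\ge W_{\mathcal R'}$. A violator $z$ with support $J$ has $\mathcal R(z)=\mathcal R$, and therefore

$$W_{\mathcal R}\ge W^\circ_{\mathcal R}\ge f(z)>F_{\rm bp}(z)=c(J).$$

Put $y_{\{j\}}:=c_j$ for $j\in J$, and $y_\emptyset:=W_{\mathcal R}-c(J)$. Moving the amount $y_\emptyset$ to a singleton player gives a solution of (5). Thus the core is non-empty, and the minimum in (iii) equals $W_{\mathcal R}$. Upward closure gives $A_{\mathcal R}^Ty\in P$, so $y$ is a minimizer. But $y$ violates the middle condition of (5), a contradiction. ∎

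Statement (iii) covers the Lagrangian dual of every relaxation $\max_{x\ge0}[G(x):Ax\le\mathbf 1]$ in which $G$ is positively homogeneous and independent of $A$. For such a dual, $P=\{p:p^Tx\ge G(x)\ \forall x\ge0\}$. No relaxation of this kind, including the Lovász extension, describes the core for all matrices once (i) fails.

### 3.3 Immediate applications

Under the assumptions of Du et al. we have $c_j=f(\mathbf e_j)^+$, and $f(x)\le c^Tx\le F_{\rm bp}(x)$ by (3). Replacing $f(\mathbf e_j)$ by its positive part changes neither the primal value nor the dual feasible set. So Theorem 1 contains parts (i) and (ii) of their theorem.

For $X=\mathbb B^m$ we have $F_{\rm bp}(x)=c^Tx$. If (i) holds and the core is non-empty, an optimal plan is therefore an integer optimum of the linear program, which is their part (iii). On this domain the exact hypothesis is $f(x)\le\sum_jf(\mathbf e_j)^+x_j$, only slightly weaker than IS. On continuous and mixed domains the gain is larger.

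**Proposition 1.** *Let $X$ contain $\mathbf 0$ and the unit vectors. The statements of Theorem 1 hold, with $c_j=f(\mathbf e_j)^+$, in each of the following cases.*

*(a) $f$ is the restriction of a grounded quasiconvex function on $\mathbb R^m_+$ with $f(t\mathbf e_j)\le t f(\mathbf e_j)^+$ for all $j$ and all $t\ge1$.*

*(b) $X\subseteq[0,1]^m$ and $f(x)=\sum_ja_j\theta(x_j)$ with $a\ge0$. Here $\theta:[0,1]\to[0,1]$ satisfies $\theta(0)=0$ and $\theta(1)=1$, and $\sum_it_i\le1$ implies $\sum_i\theta(t_i)\le1$.*

*Proof.* (a) Quasiconvexity gives $c_j=f(\mathbf e_j)^+$. Fix $x\ne\mathbf 0$ and $\varepsilon>0$, and let $j$ range over $\operatorname{supp}(x)$. Put

$$Y:=\max\Big\{\sum_j(c_j+\varepsilon)x_j,\ \max_j(c_j+\varepsilon)\Big\},\qquad t_j:=\frac{Y}{c_j+\varepsilon}\ge1.$$

Since $\sum_jx_j/t_j\le1$, the point $x$ is a convex combination of $\mathbf 0$ and the points $t_j\mathbf e_j$. Hence $f(x)\le\max_jt_jc_j\le Y$. Let $\varepsilon\to0$ and use (3).

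(b) Here $c=a$, and $u_j=\theta(x_j)$ is feasible for the maximum in (2). ∎

Case (a) includes $\sqrt{a^Tx}$, $\log(1+a^Tx)$ and $\min\{a^Tx,1\}$ for $a\ge0$. These are in general not IS on $[0,1]^m$. The functions $\theta$ in (b) are the *dual feasible functions* of bin packing (see Fekete and Schepers, 2001).

**Example 1 (S-shaped returns).** Let $\theta(t)=3t^2-2t^3$. On $(0,\frac12]$ the ratio $\theta(t)/t$ is nondecreasing and at most $1$. Also $\theta(t)+\theta(1-t)=1$. Suppose $\sum_it_i\le1$. If every $t_i\le\frac12$, then $\sum_i\theta(t_i)\le\sum_it_i\le1$. If $t_1>\frac12$, then $\sum_{i>1}\theta(t_i)\le\theta(1-t_1)=1-\theta(t_1)$. So (b) applies.

For $f=\theta(x_1)+\theta(x_2)$ we have $f(\frac34,\frac34)=\frac{27}{16}>\frac32$. This objective exceeds even the right-hand side of (3), so the simpler bound (3) cannot replace $F_{\rm bp}$ in Theorem 1.

## 4 Further results

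Throughout this section $X=\mathbb B^m$.

### 4.1 Supermodular objectives

Take $f=x_1x_2$ and $A=(1\ \ 1)$. The core is $\{0\}$, but the Lovász relaxation has value $\frac12$. In view of Theorem 1, we let the relaxation depend on $A$, and apply the Lovász extension only on conflict-free sets of columns.

**Definition 2 (Blockwise supermodular).** Let $\Pi$ be a partition of $[m]$. A grounded function $f$ is *$\Pi$-supermodular* if it is supermodular on $2^K$ for each $K\in\Pi$, and $f(T)\le\sum_{K\in\Pi}f(T\cap K)$ for all $T\subseteq[m]$.

Singleton blocks give the IS functions, and a single block gives the supermodular functions. Put $\mathcal C:=\bigcup_{K\in\Pi}\mathcal M(G_A[K])$ and $t:=\max_{K\in\Pi}\operatorname{im}(G_A[K])$. The relaxed program and its dual are

$$\max\Big[\sum_{C\in\mathcal C}\hat f(x^C):\ x^C\ge0,\ \operatorname{supp}(x^C)\subseteq C,\ A\sum_{C\in\mathcal C}x^C\le\mathbf 1\Big],\tag{6}$$

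$$\min_{y\ge0}\big[\mathbf 1^Ty:\ (A^Ty)(T)\ge f(T)\ \text{ whenever }T\subseteq C\in\mathcal C\big].\tag{7}$$

In the algorithmic statements, $f$ is given by a value oracle whose values are rational with a known bound on their encoding length.

**Theorem 2.** *Let $A$ be admissible and let $f$ be $\Pi$-supermodular.*

*(i) The core is non-empty if and only if $\nu_A(\mathbf 1)$ equals the value of (6). It is then the set of optimal solutions of (7).*

*(ii) Program (7) can be solved in time $|\mathcal C|$ times a polynomial, and $|\mathcal C|\le|\Pi|\,m^{2t}$. For a single block, non-emptiness can be decided within the same time.*

*(iii) Fix any admissible $A$. A deterministic algorithm that finds a core member for every supermodular $f$ with non-empty core needs at least $|\mathcal M(G_A)|$ queries in the worst case.*

The proof is in Appendix A.

### 4.2 The size of the dual

We next ask when some other linear or semidefinite program gives a small description of the core.

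Fix a finite set $\Gamma$ of grounded rational-valued functions of Boolean variables. A *$\Gamma$-objective* has the form

$$f(x)=b^Tx+\sum_s a_s\,g_s(x_{J_s}),\qquad b\in\mathbb Q^m,\ a_s\in\mathbb Q_+,\ g_s\in\Gamma,$$

where each $J_s$ is a tuple of distinct indices. For example, $\Gamma=\{x_1x_2\}$ gives the supermodular quadratic objectives. Define

$$\tau_\Gamma(A):=\begin{cases}0&\text{if all members of $\Gamma$ are IS},\\ \operatorname{im}(G_A)&\text{if all are supermodular, but not all are IS},\\ \alpha(G_A)&\text{otherwise.}\end{cases}$$

Let $\sigma_\Gamma(A)$ be the largest value of $\operatorname{xc}(\operatorname{core}(\nu_A))$ over the $\Gamma$-objectives with non-empty core.

**Theorem 3.** *Write $\tau=\tau_\Gamma(A)$. All constants below depend only on $\Gamma$.*

*(i) Every admissible $A$ satisfies $\sigma_\Gamma(A)\le n+(m+1)^{O(\tau+1)}$.*

*(ii) Every admissible $A$ with $\tau$ large enough satisfies $\sigma_\Gamma(A)\ge2^{\Omega(\tau/\log\tau)}$. Moreover, some $\Gamma$-objective on $A$ has a non-empty core with $\operatorname{xc}_{\rm sdp}\ge2^{\tau^{\Omega(1)}}$.*

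*(iii) Suppose that all members of $\Gamma$ are supermodular, but not all are IS. For all large $m$ and all integers $1\le t\le m^{1/3}$, some $A$ with $m$ columns and $n\le m$ rows has $\tau=t$ and $\sigma_\Gamma(A)\ge m^{\Omega(t)}$.*

The proof is in Appendix B. Parts (i) and (iii) show that, in this range, the worst-case size for supermodular objectives is $m^{\Theta(t)}$.

### 4.3 A dichotomy

A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 4.** *Let $\mathcal G$ be hereditary. Consider the games (1) with $G_A\in\mathcal G$ and a $\Gamma$-objective whose coefficients are written in binary. Suppose that one of the following holds:*

*(a) every member of $\Gamma$ is IS;*

*(b) every member of $\Gamma$ is supermodular, and $\operatorname{im}$ is bounded on $\mathcal G$;*

*(c) $\alpha$ is bounded on $\mathcal G$.*

*Then one can construct in polynomial time a linear program whose optimal solutions project onto the core whenever the core is non-empty. Non-emptiness is in $\mathrm{NP}$, and it is in $\mathrm P$ in cases (b) and (c).*

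*If none of (a)–(c) holds, then some of these games have $n\le m$ and a core of extension complexity $2^{\Omega(m/\log m)}$, and non-emptiness is $\Delta_2^p$-complete.*

The proof is in Appendix C. Outside (a)–(c), neither emptiness nor non-emptiness has short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.

## 5 Applications

**Continuous ratio games.** Let $f(x)=a^Tx/(d_0+d^Tx)$ with $a,d\ge0$ and $d_0>0$. Du et al. treat this objective on $\mathbb B^m$ and note that IS fails on $[0,1]^m$. The function is quasiconvex on $\mathbb R^m_+$, and $f(t\mathbf e_j)\le tf(\mathbf e_j)$ for $t\ge1$. By Proposition 1, their characterization also holds on continuous and mixed domains, with $c_j=a_j/(d_0+d_j)$. For $X=[0,1]^m$, the value $\nu_A(\mathbf 1)$ is given by a linear program (Charnes and Cooper, 1962). Non-emptiness is therefore decidable in polynomial time for every $A$.

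**Matching games with S-shaped returns.** Let $A$ be the incidence matrix of a graph, $X=[0,1]^m$, and $f=\sum_ja_j\theta(x_j)$ with $a\ge0$ and $\theta$ from Example 1. The fractional matching polytope is half-integral (Balinski, 1965), and $\theta$ fixes $0$, $\frac12$ and $1$. Hence $\nu_A(\mathbf 1)$ attains the linear programming bound. The core is always non-empty, and consists of the minimum fractional vertex covers of the edge weights $a$.

**Portfolio games.** Here $A=I_n$ and $f(x)=\mu^Tx-\frac\gamma2x^T\Sigma x$ on $\mathbb B^n$. Du et al. require nonnegative covariances. Join two assets when their covariance is negative, and let $\Pi$ be the partition into connected components. If no component contains a positively correlated pair, then $f$ is $\Pi$-supermodular, and Theorem 2 applies with $t=0$.

With unrestricted covariances, every grounded quadratic function on $\mathbb B^n$ arises, because a large diagonal in $\Sigma$ can be offset in $\mu$. The reduction in Appendix C uses $A=I_n$ when $\Gamma=\{x_1x_2,-x_1x_2\}$. Non-emptiness for general portfolio games is thus $\Delta_2^p$-complete.

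## 6 Concluding remarks and open questions

Theorem 1 identifies all objectives whose cores are described by one upward-closed price set for every matrix. Theorems 2–4 characterize the core for supermodular objectives, and show that a compact characterization for all individually superadditive objectives does not exist.

Three questions are not settled here.

1. For an individual matrix, Theorem 3 leaves a gap between $2^{\Omega(\tau/\log\tau)}$ and $n+(m+1)^{O(\tau+1)}$. Any stronger bound for stable set polytopes of sparse graphs transfers through Lemma 4. For recent work on such bounds, not used here, see arXiv:2612.35578.
2. Is there an analogue of Theorem 4 for continuous domains?
3. What are the corresponding results for the constraints $Ax\ge w$, which appear in the closing questions of Du et al.?

## 7 Appendix: proofs

### Appendix A: Proof of Theorem 2

The following count is known (Balas and Yu, 1989; Alekseev, 1991). We include a proof.

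**Lemma 2.** *If $G$ has at most $m$ vertices and $\operatorname{im}(G)\le t$, then $|\mathcal M(G)|\le m^{2t}$.*

*Proof.* We use induction on $t$. For $t=0$ the graph has no edges and the claim is clear. Let $t\ge1$ and fix a vertex $v$. The map $S\mapsto S\setminus\{v\}$ is injective on $\mathcal M(G)$.

If $S\setminus\{v\}$ is not maximal in $G-v$, then $v\in S$, and $v$ is the only neighbour in $S$ of some vertex $u$. Then $S\setminus\{v\}$ is a maximal stable set of the graph obtained by deleting $u$, $v$ and all their neighbours. That graph has $\operatorname{im}\le t-1$. Hence

$$|\mathcal M(G)|\le|\mathcal M(G-v)|+\deg(v)\,m^{2t-2}.$$

Deleting the vertices one at a time gives $|\mathcal M(G)|\le1+\binom m2m^{2t-2}\le m^{2t}$. ∎

*Proof of Theorem 2.* (i) Every $T\subseteq C\in\mathcal C$ is a plan, so every $y\in\Omega(A)$ is feasible in (7). Conversely, let $y$ be feasible in (7) and let $T$ be a plan. Each $T\cap K$ lies in a member of $\mathcal C$, so

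$$(A^Ty)(T)\ge\sum_{K\in\Pi}f(T\cap K)\ge f(T).$$

Thus the feasible set of (7) is $\Omega(A)$.

The linear programming dual of (7) maximizes $\sum_T\lambda_Tf(T)$ subject to $\lambda\ge0$ and $A\sum_T\lambda_T\mathbf 1_T\le\mathbf 1$, where $T$ ranges over the subsets of members of $\mathcal C$. Decomposing each $x^C$ into its level sets turns a solution of (6) into such a $\lambda$ of equal value. Conversely, assign each $T$ to one $C\supseteq T$, and let $x^C$ be the sum of the vectors $\lambda_T\mathbf 1_T$ assigned to $C$. By (K1) the value does not decrease. So (6) and (7) have equal values, and Fact 1 gives (i).

(ii) Lemma 2 bounds $|\mathcal C|$. To separate $y\ge0$ in (7), maximize the supermodular function $f(T)-(A^Ty)(T)$ over $2^C$ for each $C\in\mathcal C$. For a single block, $\nu_A(\mathbf 1)=\max_C\max_{T\subseteq C}f(T)$ is computed in the same way. Now use (K2).

(iii) Let $\mathcal U$ be a family of non-empty sets that is closed under supersets. Let $f_{\mathcal U}(T)=2^{|T|}$ for $T\in\mathcal U$, and $f_{\mathcal U}(T)=0$ otherwise. For distinct $j,k\notin T$,

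$$f_{\mathcal U}(T\cup\{j,k\})\ge f_{\mathcal U}(T\cup\{j\})+f_{\mathcal U}(T\cup\{k\}).$$

Since $f_{\mathcal U}\ge0$, it is supermodular.

If $\mathcal U$ consists of the non-stable sets of $G_A$, the core is $\{\mathbf 0\}$. Adding one $C\in\mathcal M(G_A)$ to $\mathcal U$ keeps it closed under supersets and changes the objective only at $C$. The new game is a positive multiple of a unanimity game. Its core is non-empty and does not contain $\mathbf 0$. On the first objective, the algorithm must therefore query every $C\in\mathcal M(G_A)$. ∎

### Appendix B: Proof of Theorem 3

*Proof of (i).* It suffices to describe $\Omega(A)$, because the core adds only an equation. If all members of $\Gamma$ are IS, then so is $f$, and $n+m$ inequalities suffice. If $\tau=\alpha(G_A)$, there are at most $(m+1)^\tau$ plans, and we list them all.

In the supermodular case we use a Minkowski decomposition, as Grabisch and Tiwary (2026) do without packing constraints. Let $k$ be the largest arity in $\Gamma$. After merging equal terms, $f$ has at most $|\Gamma|m^k$ terms. Fix $C\in\mathcal M(G_A)$, and let $h_s$ be the restriction of the $s$-th term to $2^C$.

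We claim that $p\in\mathbb R^C$ satisfies $p(T)\ge f(T)$ for all $T\subseteq C$ if and only if there are vectors $p^s$, supported on $C\cap J_s$, with

$$p\ge b|_C+\sum_sp^s,\qquad p^s(T)\ge h_s(T)\quad\forall\,T\subseteq C\cap J_s.$$

Both conditions define upward-closed polyhedra. By (K1), for every $x\ge0$ the minimum of $p^Tx$ over either one is $b|_C^Tx+\sum_s\hat h_s(x)$. So the polyhedra coincide.

Impose this system on $p=(A^Ty)|_C$ for every $C$. By Lemma 2, it describes $\Omega(A)$ with at most $n+m^{2\tau}(m+2^k|\Gamma|m^k)$ inequalities. ∎

For the lower bounds we adapt the notion of expressibility from valued constraint satisfaction (Cohen et al., 2006).

A *gadget* is a $\Gamma$-objective $\phi(x,u)$ with *main* variables $x$ and *auxiliary* variables $u$, the latter partitioned into *groups*. A vector $u$ is *allowed* if it has at most one $1$ in each group. The gadget *expresses* the function $x\mapsto\max_{u\text{ allowed}}\phi(x,u)$. Gadgets with disjoint auxiliary variables can be added with nonnegative weights, and main variables can be made auxiliary.

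The *pattern* of a gadget is the disjoint union of one clique for each group and one isolated vertex for each main variable. If the pattern is an induced subgraph of $G_A$, we *place* the gadget in $A$ by taking $f=\phi$ on the corresponding columns. The other columns do not occur in $f$. Every plan then restricts to a pair $(x,u)$ with $u$ allowed. Conversely, every such pair, padded with zeros, is a plan.

The *canonical matrix* of a gadget has one player for each component of the pattern, and each column uses only the player of its component. Its conflict graph is the pattern.

**Lemma 3.** *Suppose that some member of $\Gamma$ is not IS.*

*(a) The function $x_1x_2$ is expressed with singleton groups, and $-x_1x_2$ with groups of size at most two.*

*(b) If also some member of $\Gamma$ is not supermodular, then $-x_1x_2$ is expressed with singleton groups.*

*Proof.* Any argument of a member of $\Gamma$ can be fixed to $0$ by making it auxiliary with a large negative linear coefficient.

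(a) Take $g\in\Gamma$ that is not IS, and put $h(x)=g(x)-\sum_jg(\mathbf e_j)x_j$. Let $S$ be minimal with $\delta:=h(S)>0$, and fix the arguments outside $S$ to $0$. The function $h$ vanishes on $\emptyset$ and on singletons, so $|S|\ge2$. It is nonpositive on proper subsets of $S$. Keep two arguments in $S$ as main variables and maximize over the others. The result is $\delta x_1x_2$. The second statement follows from

$$-x_1x_2=\max_{u\in\mathbb B^2,\ u_1+u_2\le1}(x_1u_1+x_2u_2)-x_1-x_2.$$

(b) A function that is not supermodular has a negative second difference. After fixing some of its arguments to $0$, we obtain a grounded function $g(x_1,x_2,u)$ with

$$g(x_1,x_2,\mathbf 1)=a_0+a_1x_1+a_2x_2-\delta x_1x_2,\qquad\delta>0.$$

If $u$ has no coordinates, then $a_0=0$, and we subtract the linear part.

Otherwise let $E=\sum_k\sum_{v\ne u_k}v(1-u_k)$, where $v$ ranges over $x_1$, $x_2$ and the other coordinates of $u$. This is a nonnegative integer. It vanishes exactly when $u=\mathbf 1$ or all variables are $0$. The function $-E$ consists of linear terms and positive products, so by (a) it is expressed with singleton groups. For large $M$,

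$$\max_u\,[g(x_1,x_2,u)-a_0u_1-a_1x_1-a_2x_2-ME]=-\delta x_1x_2.\qquad∎$$

The next lemma finds the antiblocker of a given polytope inside a core.

**Lemma 4.** *Let $|V|=N\ge1$. Let $\mathcal S\subseteq2^V$ be closed under subsets and contain all singletons, and put $Q=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$. Let $\psi:\mathbb B^V\to\mathbb Z$ be zero on $\mathcal S$ and negative elsewhere. For $x\in\mathbb B^V$ and $r,s\in\mathbb B$, define*

$$q(x,r,s):=r\,\mathbf 1^Tx+N\psi(x)+\big(1-N\psi(\mathbf 1)\big)\,s\,(r+\mathbf 1^Tx-N).$$

*If a gadget expressing $q$ is placed in $A$, then the core is non-empty and $\operatorname{xc}(\operatorname{core})\ge\operatorname{xc}(Q)-O(N)$. The same holds for $\operatorname{xc}_{\rm sdp}$.*

*Proof.* Let $Q^*=\{a\ge0:a(S)\le1\ \forall S\in\mathcal S\}\subseteq[0,1]^V$. For $a\in\mathbb R^V_+$, assign to the main variables the prices

$$p_v=1-a_v\ \ (v\in V),\qquad p_r=1,\qquad p_s=\mathbf 1^Ta.$$

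Fix one player in the support of each main column. Let $y(a)$ pay that player the price of the column, and pay all other players $0$. Main variables are isolated in the pattern. Hence $A^Ty(a)$ equals $p$ on the main columns and $0$ on the auxiliary columns. Also

$$\mathbf 1^Ty(a)=N+1=q(\mathbf 1,1,1)\le\nu_A(\mathbf 1).$$

We claim that

$$Q^*=\{a\ge0:y(a)\in\operatorname{core}(\nu_A)\}.\tag{8}$$

Let $a\in Q^*$, so that $p\ge0$. At a point $(\mathbf 1_S,r,s)\ne(\mathbf 1,1,1)$, the last term of $q$ is nonpositive, and hence $q\le r|S|+N\psi(\mathbf 1_S)$. This bound is nonpositive unless $r=1$ and $S\in\mathcal S$. In that case it equals $|S|$, and

$$|S|\le1+|S|-a(S)=p_r+p(S).$$

So $q(x,r,s)\le p^T(x,r,s)$ everywhere. It follows that $y(a)\in\Omega(A)$, and therefore $y(a)$ is in the core.

Conversely, let $y(a)$ be in the core and let $S\in\mathcal S$. Extend $(\mathbf 1_S,1,0)$ by optimal auxiliary variables, and by zeros outside the pattern. This plan has value $|S|$, and its coalition receives $1+|S|-a(S)$. Hence $a(S)\le1$, which proves (8).

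Since $y(a)$ is affine in $a$, (8) gives $\operatorname{xc}(Q^*)\le\operatorname{xc}(\operatorname{core})+N$. By antiblocking duality (Fulkerson, 1972), $Q=\{x\ge0:a^Tx\le1\ \forall a\in Q^*\}$. Apart from the $N$ nonnegativity constraints, the slack matrices of $Q$ and $Q^*$ are thus the matrix $(1-a(S))$ and its transpose, where $a$ ranges over the vertices of $Q^*$ and $S$ over $\mathcal S$. By (K3), $\operatorname{xc}(Q)\le\operatorname{xc}(Q^*)+O(N)$. Both steps also apply to $\operatorname{xc}_{\rm sdp}$. ∎

*Proof of (ii).* Since $\tau>0$, some member of $\Gamma$ is not IS. Let $\mathcal S$ be the family of stable sets of a graph $H$ on $N$ vertices, and let $\psi(x)=-\sum_{vv'\in E(H)}x_vx_{v'}$. Then $q$ is quadratic with $O(N+|E(H)|)$ monomials. By Lemma 3, it is expressed with $O(N+|E(H)|)$ variables.

If all members of $\Gamma$ are supermodular, the groups have size at most two, and we embed the pattern in an induced matching of $G_A$, using one edge per component. Otherwise the groups are singletons, and we embed the pattern in a stable set. In either case the gadget can be placed in $A$ if it has at most $\tau$ variables.

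Now apply Lemma 4 and (K4). Take $H$ of bounded degree with $N=\Theta(\tau)$ for the linear bound, and take $N=\Theta(\sqrt\tau)$ for the semidefinite bound. ∎

*Proof of (iii).* We encode the correlation polytope by consistent partial assignments, following Fiorini et al. (2015). Put $\ell=\lfloor\frac14\log_2m\rfloor$, and split $L=t\ell$ bit positions into $t$ blocks of length $\ell$. Let

$$V=\{(k,k',\beta,\beta'):1\le k<k'\le L,\ \beta,\beta'\in\mathbb B\}.$$

Let $S\in\mathcal S$ if some $b\in\mathbb B^L$ satisfies $(b_k,b_{k'})=(\beta,\beta')$ for all $(k,k',\beta,\beta')\in S$. The vertices of the face $\mathbf 1^Tx=\binom L2$ of $Q$ correspond to the vectors $b$. On this face every entry of $bb^T$ is a linear function of $x$. Hence $\operatorname{xc}(Q)\ge1.5^L$ by (K4).

For block $i$, introduce one group of variables $u_{i,\omega}$, indexed by the $2^\ell$ assignments $\omega$ to that block. For a position $k$ in block $i$, let $U_{k,\beta}=\sum_{\omega:\omega_k=\beta}u_{i,\omega}$. For allowed $u$, this is $0$ or $1$. Therefore

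$$\psi(x):=\max_{u\text{ allowed}}\sum_{(k,k',\beta,\beta')\in V}x_{(k,k',\beta,\beta')}\,(U_{k,\beta}+U_{k',\beta'}-2)$$

is zero on $\mathcal S$ and a negative integer elsewhere.

All products here and in the rest of $q$ have positive coefficients. By Lemma 3(a), $q$ is expressed with $O(L^22^\ell)=O(m^{11/12}\log^2m)$ variables, and exactly $t$ groups are not singletons. Take the canonical matrix, and pad it to $m$ columns, each new column having its own new player. Then $n\le m$ and $\operatorname{im}(G_A)=t$. Lemma 4 gives

$$\sigma_\Gamma(A)\ge1.5^L-O(L^2)=m^{\Omega(t)}.\qquad∎$$

### Appendix C: Proof of Theorem 4

*The cases (a)–(c).* The descriptions of $\Omega(A)$ in the proof of Theorem 3(i) can be written down in polynomial time. By Fact 1, minimizing $\mathbf 1^Ty$ over them gives the required program. A plan whose value equals the optimum of this program certifies non-emptiness. In case (b), $\nu_A(\mathbf 1)$ is computed as in Theorem 2(ii). In case (c), it is computed by listing all plans.

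*The size lower bound.* Suppose that (a)–(c) all fail. Then some member of $\Gamma$ is not IS. If all members are supermodular, $\mathcal G$ contains every disjoint union of edges and isolated vertices. Otherwise $\mathcal G$ contains every edgeless graph, and Lemma 3(b) applies.

In both cases, every grounded rational quadratic function is expressed by a gadget whose pattern lies in $\mathcal G$. It uses one copy of a fixed gadget for each quadratic monomial. The proof of Theorem 3(ii), applied to the canonical matrix, gives the bound $2^{\Omega(m/\log m)}$.

*Membership in $\Delta_2^p$.* Clear denominators, and compute $\nu_A(\mathbf 1)$ by binary search with an NP oracle. By Fact 1 and duality, the core is empty exactly when there are plans $\xi^i$ and weights $\lambda_i\ge0$ with

$$\sum_i\lambda_iA\xi^i\le\mathbf 1,\qquad\sum_i\lambda_if(\xi^i)>\nu_A(\mathbf 1).$$

A basic solution uses at most $n$ plans and has weights of polynomial length. One more query therefore decides emptiness.

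*Hardness.* Take an instance of (K5) with variables $z_1,\dots,z_k$. Modify the formula so that the zero assignment also satisfies it. This does not change the answer. Write the formula with AND and NOT gates, and add a variable for each gate.

Let $D(z)$ be the sum of the following nonnegative penalties:

- $ab-2ad-2bd+3d$ for each gate $d=a\wedge b$ (Rosenberg, 1975);
- $(a+d-1)^2$ for each gate $d=\neg a$;
- one minus the output variable.

Then $D$ vanishes exactly on the correct accepting evaluations. Put

$$\pi'(z)=2+\sum_{i=1}^k2^{k-i}z_i-2^{k+1}D(z),\qquad\pi(z)=\pi'(z)-1+z_k.$$

Let $W'$ and $W$ be the maxima of $\pi'$ and $\pi$. The unique maximizer of $\pi'$ is the evaluation of the lexicographically largest satisfying assignment. So $W'\ge2$. Moreover $W=W'$ for a yes-instance, and $W=W'-1$ for a no-instance.

Let $\rho_1=2\pi$ and $\rho_2=\rho_3=\pi'$, written in disjoint vectors of variables $z^1,z^2,z^3$. With five further variables $x_1,x_2,x_3,v_2,v_3$, define

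$$E=\sum_{i=1}^3(1-x_i)\mathbf 1^Tz^i+\sum_{i<j}x_ix_j+\sum_{i=2}^3(x_1+x_i)(1-v_i),$$

$$q=\sum_{i=1}^3\big(\rho_i(z^i)-(1-x_i)\rho_i(\mathbf 0)\big)-ME.$$

Choose $M$, of polynomial length, so large that $q<0$ whenever $E>0$. The function $q$ is grounded and quadratic.

Suppose $E=0$. If all $x_i$ vanish, then $q=0$. Otherwise exactly one $x_i$ equals $1$, and $q=\rho_i(z^i)$. Furthermore, $x_1=1$ forces $v_2=v_3=1$, and $x_i=1$ forces $v_i=1$ for $i=2,3$.

Express $q$ as above and use the canonical matrix. Then $\nu_A(\mathbf 1)=\max\{2W,W'\}=2W$.

If $W=W'$, pay $W$ to each of the two players of the columns $v_2$ and $v_3$, and nothing to the others. A plan of positive value either has $x_1=1$, uses both players and has value at most $2W$, or has $x_i=1$ for some $i\in\{2,3\}$, uses the player of $v_i$ and has value at most $W$. So this allocation is in the core.

If $W<W'$, define three plans $\xi^1,\xi^2,\xi^3$. In $\xi^i$, set $x_i=1$, choose $z^i$ to maximize $\rho_i$, set the forced variables among $v_2,v_3$ to $1$, and set all other main variables to $0$. Choose the auxiliary variables optimally. If both variables of a monomial vanish, set its auxiliary variables to zero. This is optimal, because both the gadget and the function it expresses are grounded. The three plans have values $2W$, $W'$ and $W'$.

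No player is used by all three plans. Indeed, $x_i$ and $z^i$ are used only by $\xi^i$, and $v_i$ only by $\xi^1$ and $\xi^i$. The auxiliary players of a monomial in $x_i,z^i$ are used only by $\xi^i$. Those of $x_ix_j$ are used only by $\xi^i$ and $\xi^j$. Those of $x_1v_i$ and $x_iv_i$ are used only by $\xi^1$ and $\xi^i$. Hence every $y\in\Omega(A)$ satisfies

$$2\cdot\mathbf 1^Ty\ge\sum_{i=1}^3y^TA\xi^i\ge2W+2W'>2\,\nu_A(\mathbf 1),$$

and the core is empty. Thus the core is non-empty exactly for the yes-instances. ∎
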